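# The narrow escape problem in an arbitrary convex microdomain: one formula with a uniform error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansions of the mean first passage time (MFPT) of a Brownian particle to a small window break down when the confining domain becomes flat or elongated, and such geometries have been treated one at a time. We obtain a single formula for all bounded convex domains. In three dimensions, for a circular window of radius $a$ centered at a point where an inscribed ball of radius $\ell\ge a$ touches the boundary, the MFPT from a uniform initial position is the classical term $|\Omega|/(4aD)$ plus an explicit integral of areas and volumes. The error is at most an absolute constant times $|\Omega|/(\ell D)$. The integral contains the curvature logarithm of smooth domains, the logarithm of the flat cylinder and the Fick–Jacobs time of a tube. It also gives, for $a/\ell\to0$, a necessary and sufficient condition for the classical formula. More generally, for a convex domain in any dimension $d\ge2$ and a small target of positive capacity and arbitrary shape, we reduce the problem to diffusion on a tree. The reduction approximates the MFPT from every initial point, all inverse eigenvalues and the survival probability, with constants that depend only on $d$.

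## 1 Introduction

The narrow escape time (NET) is the mean time that a Brownian particle, reflected at the boundary of a domain $\Omega$, needs to find a small absorbing window. Its inverse sets the rate of many reactions in cellular compartments [11]. For a fixed smooth domain in three dimensions and a circular window of radius $a\to0$,

$$
\tau=\frac{|\Omega|}{4aD}\Big(1+\frac{\kappa}{\pi}\,a\ln\frac1a+O(a)\Big), \tag{1}
$$

where $D$ is the diffusion constant and $\kappa$ is the mean curvature at the window [21]. Further terms and rigorous proofs are given in [4, 5, 16], and higher dimensions are treated in [2].

The remainder in (1) depends on the domain, and it can exceed the leading term when the domain degenerates. For a flat cylinder of radius $R$ and height $h$, a model of the synaptic cleft, Reingruber and Holcman [18] found

$$
\tau\approx\frac{|\Omega|}{aD}\frac{a_0(h/a)}{\sqrt2}+\frac{R^2}{8D}\Big(4\ln\frac Ra-3\Big), \tag{2}
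$$

with a numerically computed function $a_0$. They attributed the logarithms in (1) and (2) to different mechanisms, and observed that $|\Omega|/(4aD)$ can remain accurate in very oblate cylinders. Elongated domains call for yet another approximation, based on the Fick–Jacobs equation [10, 23].

Our goal is a formula that is valid whichever way a convex domain degenerates. Place the origin at the window. We call the connected components $\Gamma$ of $\Omega\cap\{|x|=r\}$ the *sections* of radius $r$. Let $\Omega_\Gamma=\{sx\in\Omega: x\in\Gamma,\ s>1\}$ be the part of the domain behind $\Gamma$, and set

$$
\rho(r)=\sum_{\Gamma\text{ of radius }r}\Big(\frac{|\Omega_\Gamma|}{|\Omega|}\Big)^2\frac1{|\Gamma|}, \tag{3}
$$

where $|\Gamma|$ is the area of $\Gamma$ and an empty sum is zero.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\Omega\subset\mathbb R^3$ be bounded, open and convex, and suppose that an open ball of radius $\ell$ contained in $\Omega$ touches $\partial\Omega$ at the origin. For $0<a\le\ell$, the MFPT to the window $\partial\Omega\cap\{|x|\le a\}$, from a uniform initial position, is*

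$$
\tau=\frac{|\Omega|}{D}\left[\frac1{4a}+\int_a^\infty\Big(\rho(r)-\frac1{2\pi r^2}\Big)dr+\frac\theta\ell\right],\qquad|\theta|\le C. \tag{4}
$$

No smoothness and no bound on the aspect ratios is assumed. The logarithms in (1) and (2) turn out to come from two ranges of the same integral.

In the first part of the paper (sections 2 and 3) we prove a more general result, Theorem 2. It allows any dimension and any target shape, and it also describes the dependence on the initial position and the law of the escape time. In the second part (section 4) we deduce (4), evaluate it in several geometries, and determine when the classical formula holds.

The integral of $\rho$ is a lower bound of a classical kind. It comes from prescribing the level surfaces of a trial function, as in the work of Pólya and Szegő [17] and Nash-Williams [15]. Heat kernel estimates of Li–Yau type [14] give upper bounds of the same order, but lose a constant factor. Additive errors are known in the plane from the distortion theorems of Ahlfors and Warschawski [1, 22]. One-dimensional reductions are known for thin tubes [7] and for the first nonconstant Neumann eigenfunction of a thin planar convex domain [12]. To our knowledge, an additive error that is uniform over convex domains in dimension three or more is new. The difficulty is that a domain can look nearly two-dimensional over arbitrarily many length scales, and the errors from these scales must not accumulate.

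## 2 Mean time to find a small target in a convex domain

### 2.1 Equation for the MFPT and its reduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex, with $0\in\overline\Omega$. We write $B(p,r)$ for an open ball, $B_r=B(0,r)$, and

$$
\Omega_r=\Omega\cap B_r,\quad V(r)=|\Omega_r|,\quad A(r)=|\Omega\cap\partial B_r|,\quad L=\max_{\overline\Omega}|x|.
$$

We set $\mathcal E(f,g)=\int_\Omega\nabla f\cdot\nabla g$ and $\mathcal E(f)=\mathcal E(f,f)$. The average of $g$ over $Q$ is $\langle g\rangle_Q$. The constants in $C$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$.

Fix $0<b\le L/2$ and a compact target $K\subset\overline\Omega\cap\overline{B_{b/2}}$. Let $H_K$ be the closure in $H^1(\Omega)$ of the Lipschitz functions that vanish near $K$. Let $\varphi$ minimize $\mathcal E$ among the functions in $H_K$ that equal $1$ outside $B_b$. Then $0\le\varphi\le1$, and

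$$
\mathcal R=1/\mathcal E(\varphi)
$$

is the resistance between the target and the sphere of radius $b$. We assume that $K$ has positive capacity, that is, $\mathcal R<\infty$. Then $H_K$ is a Hilbert space with inner product $\mathcal E$. The MFPT from $x$ is $\tau(x)=u(x)/D$, where $u\in H_K$ solves

$$
\mathcal E(u,g)=\int_\Omega g\qquad\text{for all }g\in H_K. \tag{5}
$$

Its average over $\Omega$ is denoted by $\tau$.

Let $W$ be the closed subspace of those $g\in H_K$ that are a multiple of $\varphi$ in $\Omega_b$ and whose gradient is parallel to $x$ outside $B_b$. These functions are constant on each section of radius $r\ge b$. The sections form a tree, and the *reduced problem*, obtained by restricting $\mathcal E$ to $W$, is a Fick–Jacobs diffusion on this tree. If $\Gamma$ is the section through $x$, we set

$$
j(x)=\frac{|\Omega_\Gamma|}{|\Gamma|},\qquad J_b(x)=\int_b^{\max(b,|x|)}j\Big(\frac{sx}{|x|}\Big)ds. \tag{6}
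$$

Let $\lambda_k$ and $\lambda_k^0$ be the eigenvalues, in increasing order, of $\mathcal E$ on $H_K$ and on $W$ relative to the norm of $L^2(\Omega)$. With orthonormal eigenfunctions $g_k$, the survival probability from a uniform initial position is $S(t)=|\Omega|^{-1}\sum_ke^{-D\lambda_kt}(\int g_k)^2$. We define $S_0(t)$ in the same way for $W$.

**Theorem 2.** *Under these assumptions, let $T=|\Omega|\,b^2/V(b)$. Then*

$$
\Big|D\tau-|\Omega|\Big(\mathcal R+\int_b^L\rho(r)\,dr\Big)\Big|\lesssim T, \tag{7}
$$

$$
\big|D\tau(x)-|\Omega|\mathcal R\,\varphi(x)-J_b(x)\big|\lesssim T\qquad\text{for every }x\in\Omega\setminus K, \tag{8}
$$

*and, for all $k\ge1$ and $t>0$,*

$$
0\le\frac1{\lambda_k}-\frac1{\lambda_k^0}\lesssim T,\qquad|S(t)-S_0(t)|\lesssim\frac T{Dt}. \tag{9}
$$

The quantity $b^2/V(b)$ is the order of the resistance of one dyadic shell at radius $b$. Thus the total error from all scales is bounded by the contribution of a single scale. In particular, the reduction is asymptotically exact whenever the target is small compared to the diameter of $\Omega$.

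**Corollary 3.** *Suppose that $K\subset\overline{B_a}$ has positive capacity and that $2\le M\le L/(4a)$. Let $b$ minimize $b^2/V(b)$ over $[2a,2Ma]$. Then $T\lesssim D\tau/\ln M$.*

### 2.2 Inequalities that are uniform over convex domains

For $p\in\overline\Omega$ and $\lambda\ge1$, contraction towards $p$ gives the doubling property

$$
|\Omega\cap B(p,\lambda s)|\le\lambda^d\,|\Omega\cap B(p,s)|. \tag{10}
$$

The outer normal $n$ exists almost everywhere on $\partial\Omega$, and

$$
(x-p)\cdot n(x)\ge0\qquad(p\in\overline\Omega). \tag{11}
$$

Put $\nu=2d/(d-1)>2$. Every bounded open convex set $Q$ satisfies

$$
\big\langle|g-\langle g\rangle_Q|^\nu\big\rangle_Q^{1/\nu}\lesssim\operatorname{diam}(Q)\,\big\langle|\nabla g|^2\big\rangle_Q^{1/2}. \tag{12}
$$

Indeed, by John's theorem [13], $Q$ is an affine image of a convex set lying between $B_1$ and $B_d$, and the linear part of the map has norm at most $\operatorname{diam}Q$. On the normalized set, (12) is the usual Sobolev–Poincaré inequality [9, Lemmas 7.12 and 7.16].

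Since $L\ge2b$, there is a point of $\overline\Omega$ of norm $3b/2$, and (10) at this point gives $|\Omega_{2b}\setminus B_b|\gtrsim V(2b)$. Hence (12) implies

$$
\langle|g|^\nu\rangle_{\Omega_b}^{2/\nu}\lesssim\frac{b^2}{V(b)}\,\mathcal E(g)\qquad\text{if }g=0\text{ outside }B_b. \tag{13}
$$

We also use the mean value inequality. Let $p\in\overline\Omega$, $F\ge0$ be constant, and $v\in H^1(\Omega)$. If $\mathcal E(v,g)\le F\int g$ for all nonnegative $g\in H^1(\Omega)$ supported in $B(p,s)$, then

$$
\operatorname*{ess\,sup}_{\Omega\cap B(p,s/2)}v\lesssim\langle v_+\rangle_{\Omega\cap B(p,s)}+Fs^2. \tag{14}
$$

This is Moser's estimate [9, section 8.6], [19]. Its proof uses only radial cutoffs and (12) for $Q=\Omega\cap B(p,s)$. It holds up to $\partial\Omega$ because the test functions need not vanish there.

### 2.3 Solution of the reduced problem

We first show that

$$
j(x)\lesssim\frac{r\,|\Omega|}{V(r)},\qquad r=|x|. \tag{15}
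$$

If $\Omega_\Gamma\subset B_{8r}$, then $|\Omega_\Gamma|\lesssim r|\Gamma|$, which suffices. Otherwise choose $p\in\Omega_\Gamma$ with $|p|=8r$. The convex set $\frac14p+\frac34\Omega_r$ lies in $\Omega$, between the radii $r$ and $3r$. Its radial projection on $\partial B_r$ is connected and meets $\Gamma$, so the set lies in $\Omega_\Gamma\cap B_{3r}$. Therefore $V(r)\lesssim r|\Gamma|$, and (15) follows.

The Cauchy–Schwarz inequality gives $\rho\ge(1-V/|\Omega|)^2/A$. We have $A(r)\le dV(r)/r$, and (10) at a farthest point gives $|\Omega\setminus B_{L/2}|\gtrsim|\Omega|$. Together with (15), this yields

$$
\rho(r)\lesssim\frac r{V(r)}\quad(r\le L),\qquad\rho(r)\gtrsim\frac r{V(r)}\quad(r\le L/2). \tag{16}
$$

If a spherical cap centered at the origin lies in $\Omega$, so do its contractions towards $0$. Hence $J_b$ is locally a function of $|x|$ alone. It is Lipschitz by (15), so it belongs to $W$. Now let $g\in W$ equal $c\varphi$ in $\Omega_b$. Integrating $\partial_rg$ along rays and using Fubini's theorem, we get

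$$
\int_\Omega(g-c\varphi)=\int_b^L\sum_\Gamma|\Omega_\Gamma|\,\partial_rg|_\Gamma\,dr=\mathcal E(J_b,g).
$$

Let $P$ be the $\mathcal E$-orthogonal projection onto $W$. The last identity shows that the reduced solution $u_0=Pu$ is

$$
u_0=c_0\varphi+J_b,\qquad c_0=\mathcal R\int_\Omega\varphi,\qquad\text{and}\qquad\int_\Omega J_b=\mathcal E(J_b)=|\Omega|^2\int_b^L\rho. \tag{17}
$$

The identity for $J_b$ holds for any positive radius. If $K\subset\overline{B_a}$, then $J_a\in H_K$, and the inequality $\int u\ge2\int J_a-\mathcal E(J_a)$ gives

$$
D\tau\ge|\Omega|\int_a^L\rho. \tag{18}
$$

### 2.4 Boundary layer analysis: estimates near the target

**Lemma 4.** *The function $\psi=1-\varphi$ satisfies*

$$
\mathcal R\int_\Omega\psi\lesssim b^2,\qquad\mathcal R\,\psi\lesssim\frac{b^2}{V(b)}\quad\text{for }|x|\ge\frac{3b}4. \tag{19}
$$

*If $f\in H_K$ and $\mathcal E(f,\varphi)=0$, then*

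$$
\int_{\Omega_{9b}}f^2\lesssim b^2\,\mathcal E(f). \tag{20}
$$

*Proof.* By minimality, $\varphi$ is $\mathcal E$-orthogonal to every function in $H_K$ that vanishes outside $B_b$. For $0<s\le1$, one such function is $\min(\psi,s)-s\psi$. It follows that $\mathcal E(\min(\psi,s))\le s/\mathcal R$ for all $s>0$. By (13),

$$
|\{\psi\ge s\}|\le V(b)\min\Big\{1,\Big(\frac{Cb^2}{s\mathcal RV(b)}\Big)^{\nu/2}\Big\}.
$$

Integration in $s$ gives the first bound in (19).

If $g\ge0$ is supported away from $K$, then $1-(\psi-\varepsilon g)_+$ competes with $\varphi$. Letting $\varepsilon\to0$ shows that $\mathcal E(\psi,g)\le0$. The second bound now follows from (14), with $F=0$, on balls of radius $b/4$. Combined with the bound on $\mathcal E(\min(\psi,s))$, it gives

$$
\int_{\Omega\setminus B_{3b/4}}|\nabla\varphi|^2\lesssim\frac{b^2}{\mathcal R^2V(b)}.
$$

Let $c=\langle f\rangle_{\Omega_{9b}}$. Choose a cutoff $\eta$ with $\eta=0$ in $B_{3b/4}$, $\eta=1$ outside $B_b$, and $|\nabla\eta|\lesssim1/b$. The function $f-\eta(f-c)-c\varphi$ lies in $H_K$ and vanishes outside $B_b$. Hence $c=-\mathcal R\,\mathcal E(\varphi,\eta(f-c))$. By (12), $\mathcal E(\eta(f-c))\lesssim\mathcal E(f)$. Thus $c^2\lesssim b^2\mathcal E(f)/V(b)$, and (12) gives (20). ∎

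## 3 Error induced by the reduction

Theorem 2 rests on the following inequality.

**Proposition 5.** *If $f\in H_K$ is $\mathcal E$-orthogonal to $W$, then $\int_\Omega f^2\lesssim T\,\mathcal E(f)$.*

We fix such an $f$ and follow its local averages along a segment that starts at the target.

### 3.1 Cells along a segment

Fix $q\in\overline\Omega$ with $\Lambda=|q|\ge8b$, and let $e=q/\Lambda$. Define

$$
w(r)=\sup_{x\in\Omega_r}\operatorname{dist}(x,\mathbb Re),\qquad\alpha(r)=\frac{w(r)}r\le1,\qquad w_*=w(\Lambda).
$$

The function $w$ is nondecreasing, and $\alpha$ is nonincreasing by convexity. Hence $w$ is 1-Lipschitz, $w(2r)\le2w(r)$, and $-1\le r\alpha'/\alpha\le0$ almost everywhere. Also,

$$
\big|x-|x|e\big|\le\sqrt2\,w(|x|)\qquad\text{if }x\in\Omega,\ x\cdot e\ge0. \tag{21}
$$

In the rest of the proof, $t$ is a position along the segment. For $t\in I=[2b,\Lambda-w_*/2]$ we define a convex cell and a weighted mean square gradient by

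$$
Q_t=\Omega\cap B(te,12w(t)),\qquad N(t)^2=\big\langle(|x|/t)^{1/2}|\nabla f|^2\big\rangle_{Q_t}.
$$

The weight controls the overlap of the cells: for every $x$,

$$
\int_I\mathbf 1_{Q_t}(x)\Big(\frac{|x|}t\Big)^{1/2}\frac{dt}{w(t)}\lesssim1,\qquad\text{and hence}\qquad\int_I|Q_t|N(t)^2\,\frac{dt}{w(t)}\lesssim\mathcal E(f). \tag{22}
$$

To check this, split the range of $t$ for which $x\in Q_t$. Where $\alpha(t)\ge1/24$, we have $t\ge|x|/13$ and $dt/w\le24\,dt/t$. Where $\alpha(t)<1/24$, we have $t\asymp|x|$, $w(t)\asymp w(|x|)$ and $\big|t-|x|\big|\lesssim w(|x|)$.

Fix a smooth function $0\le\chi\le1$ that is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14,\frac14]$. Set

$$
k_t(x)=\chi\Big(\frac{\ln(|x|/t)}{\alpha(t)}\Big).
$$

When $\alpha(t)<1/4$, we multiply $k_t$ by the indicator of $\{x\cdot e>0\}$. In that case $\alpha(t/2)<1/2$, so $\overline\Omega\setminus B_{t/2}$ does not meet the hyperplane $x\cdot e=0$, and $k_t$ remains smooth on $\overline\Omega$. Since $\alpha$ is monotone, the definition switches at most once.

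On the support of $k_t$ we have $t/2<|x|<2t$ and $\big||x|-t\big|\le w(t)$. The support lies in $\overline{Q_t}$: use (21) if $\alpha(t)<1/4$, and $3t\le12w(t)$ otherwise. Moreover $|\nabla k_t|\lesssim1/w(t)$, and $k_t=1$ on $\Omega\cap B(te,w(t)/8)$. By (10), $Z(t)=\int_\Omega k_t\asymp|Q_t|$. We study the average

$$
m(t)=\frac1{Z(t)}\int_\Omega fk_t.
$$

It satisfies the weighted Poincaré inequality

$$
\big\langle(f-m(t))^2\big\rangle_{Q_t}\lesssim w(t)^2N(t)^2. \tag{23}
$$

We prove this by the segment argument (compare [3]), and by density we may take $f$ smooth. On any segment in $Q_t$, the integral of $(t/|\xi|)^{1/2}$ with respect to length is $\lesssim w(t)$. Indeed, the integrand is bounded if $\alpha(t)<1/24$, and otherwise the integral is $\lesssim t\le24w(t)$. By Cauchy–Schwarz,

$$
|f(x)-f(x')|^2\lesssim w(t)^2\int_0^1\big((|\cdot|/t)^{1/2}|\nabla f|^2\big)\big((1-s)x+sx'\big)\,ds.
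$$

Average over $x,x'\in Q_t$, changing variables in $x$ for $s\le\frac12$ and in $x'$ for $s\ge\frac12$. Since $k_t/Z\lesssim1/|Q_t|$, this gives (23).

The function $m$ is absolutely continuous apart from a possible jump at the switch. By (23), that jump is $\lesssim w(t)N(t)$.

### 3.2 Equation for the averages

The field $k_t(x)\,x$ is the gradient of a function in $W$. Therefore $\int_\Omega k_t\,x\cdot\nabla f=0$. Differentiation of the kernel gives

$$
t\,\partial_tk_t=-x\cdot\nabla k_t-\frac{t\alpha'}\alpha\,\tilde k_t,
$$

where $\tilde k_t$ is defined like $k_t$ with $s\chi'(s)$ in place of $\chi(s)$. Write $g=f-m(t)$, so that $\int gk_t=0$. Then $tZm'=\int g\,t\partial_tk_t$, and the divergence theorem gives

$$
tZm'=-\int_{\partial\Omega}g\,k_t\,x\cdot n-\frac{t\alpha'}\alpha\int_\Omega g\,\tilde k_t. \tag{24}
$$

For $p\in\overline{Q_t}$, apply the divergence theorem to $k_t(x-p)$ and to $g^2k_t(x-p)$. Using (23), and $|x|>t/2$ on the support of $k_t$, we find

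$$
\int_{\partial\Omega}k_t\,(x-p)\cdot n\lesssim|Q_t|,\qquad\int_{\partial\Omega}g^2k_t\,(x-p)\cdot n\lesssim|Q_t|\,w^2N^2. \tag{25}
$$

Inequality (11), with $p=0$ and $p=q$, gives

$$
0\le x\cdot n\le\frac\Lambda{\Lambda-t}\,(x-te)\cdot n. \tag{26}
$$

From (23)–(26) we obtain a first bound,

$$
t\,|m'(t)|\lesssim\frac\Lambda{\Lambda-t}\,w(t)N(t). \tag{27}
$$

For $t\le\Lambda/2$ this bound cannot be summed over the scales, and we need a cancellation in (24).

### 3.3 Summation over the scales

**Lemma 6.** *For $2b\le t\le\Lambda/2$,*

$$
m(t)^2+w(t)^2N(t)^2\lesssim\frac{b^2}{V(b)}\,\mathcal E(f). \tag{28}
$$

*Proof. Step 1: the transverse size of the domain.* Let $\Theta_r=\overline{\Omega_r}-\overline{\Omega_r}$ be the difference body, and set

$$
H(r)=\inf_\Pi|\Theta_r\cap\Pi^\perp|_{d-2},
$$

where $\Pi$ runs over the two-dimensional subspaces. For $d=2$ we have $H=1$. For $d=3$, $H(r)$ is comparable to the thickness of $\Omega_r$. The function $H$ is nondecreasing and satisfies $H(\lambda r)\le\lambda^{d-2}H(r)$ for $\lambda\ge1$, so it is continuous.

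We use Minkowski's inclusion: a convex body $Q$ with centroid $p$ satisfies $Q-Q\subset(d+1)(Q-p)$ [20]. In particular $|\Theta_r|\asymp V(r)$. By John's theorem there is a centered ellipsoid with $E_r\subset\Theta_r\subset\sqrt d\,E_r$. Let $\sigma_1(r)\ge\dots\ge\sigma_d(r)$ be its semi-axes. Then $H\asymp\sigma_3\cdots\sigma_d$ and $V\asymp\sigma_1\cdots\sigma_d$.

For $r\le\Lambda$, the body $\Theta_r$ contains $re$ and a point at distance $w(r)$ from $\mathbb Re$, and it lies within $2w(r)$ of that line. So $\sigma_1\asymp r$ and $\sigma_2\asymp w(r)$. For $b\le r\le\Lambda$ we conclude that

$$
V(r)\asymp r\,w(r)H(r),\qquad\frac1{H(r)}\le\frac1{H(b)}\lesssim\frac{b^2}{V(b)},\qquad r\,w(r)\lesssim T. \tag{29}
$$

Let $\omega_t$ be the projection of $\Omega_t$ on $e^\perp$. For $t\le\Lambda/2$, the convex combinations $\frac18x+\frac78se$, with $x\in\Omega_t$ and $0\le s\le2t$, show that

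$$
Q_t\supset\tfrac18\omega_t+\big[t-\tfrac12w(t),\,t+\tfrac12w(t)\big]e.
$$

Since $|\omega_t|\ge V(t)/(2t)$, this has two consequences:

$$
|Q_t|\gtrsim\frac{wV(t)}t\asymp w^2H(t),\qquad\Theta_t\cap B_{w(t)}\subset C\big(\overline{Q_t}-\overline{Q_t}\big). \tag{30}
$$

The first gives $w^2N^2\lesssim\mathcal E(f)/H(t)$. This proves the bound on $w^2N^2$ in (28), and it also bounds the jump of $m$.

*Step 2: one plane serves as long as $H$ does not double.* Divide $[2b,\Lambda/2]$ into the intervals $I_i$, $i\ge0$, on which $H_i\le H(t)<2H_i$, where $H_i=2^iH(b)$. Fix a nonempty interval, with endpoints $r_-\le r_+$. Let $\Pi$ be spanned by the two longest axes of $E_{2r_+}$, and write

$$
x=y+z,\qquad y\in\Pi,\quad z\in\Pi^\perp.
$$

For $x\in\overline{\Omega_{2r_+}}$, the component $z$ lies in the ellipsoid $Y=\sqrt d\,E_{2r_+}\cap\Pi^\perp$, and $|Y|\lesssim H_i$. The symmetric convex set $\Theta_{r_-}\cap\Pi^\perp$ is contained in $Y$ and has volume at least $H_i$. It therefore contains a fixed multiple of $Y$, so that $Y\subset C\Theta_{r_-}$.

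Next, $\sigma_k(r_-)\lesssim\sigma_k(2r_+)$ for each $k$, and the products over $k\ge3$ are comparable. Thus $\sigma_3(2r_+)\lesssim\sigma_3(r_-)\lesssim w(r_-)$. The largest semi-axis $z_*$ of $Y$ consequently satisfies

$$
z_*\lesssim\min(w(t),r_-)\qquad(t\in I_i). \tag{31}
$$

For $d=2$ we simply have $z=0$ and $z_*=0$.

By (30) and (31), $Y\subset C(\overline{Q_t}-\overline{Q_t})$ for $t\in I_i$. Let $p$ be the centroid of $Q_t$. Minkowski's inclusion and (11) give $|z\cdot n|\lesssim(x-p)\cdot n$ at boundary points in the support of $k_t$. Since $|y\cdot n|\le x\cdot n+|z\cdot n|$, we deduce from (25) and (26) that

$$
\int_{\partial\Omega}g^2k_t\,|y\cdot n|\lesssim|Q_t|\,w^2N^2. \tag{32}
$$

*Step 3: the cancellation.* We split $x\cdot n=y\cdot n+z\cdot n$ in (24). For the second part,

$$
\int_{\partial\Omega}g\,k_t\,z\cdot n=\int_\Omega\big[(d-2)\,gk_t+k_t\,z\cdot\nabla f+g\,z\cdot\nabla k_t\big].
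$$

The first term on the right integrates to zero. Because $\nabla k_t$ is radial, $|z\cdot\nabla k_t|\lesssim z_*^2/(tw)$. By (23) and (31), the whole expression is $\lesssim|Q_t|z_*N$ in absolute value.

For the part with $y\cdot n$ we use Cauchy–Schwarz and (32). Inserting both bounds in (24) gives

$$
t^2m'^2\lesssim N^2\Big[z_*^2+w^2\,\frac{t|\alpha'|}\alpha+\frac{w^2}{|Q_t|}\int_{\partial\Omega}k_t|y\cdot n|\Big].
$$

With (30), this becomes

$$
m'^2\lesssim\frac{|Q_t|N^2}w\,\Xi(t),\qquad\Xi(t)=\frac{z_*^2}{t^2wH_i}+\frac{|\alpha'|}{H_i}+\frac1{t^2wH_i^2}\int_{\partial\Omega}k_t|y\cdot n|. \tag{33}
$$

*Step 4: summation.* We claim that $\int_{I_i}\Xi\,dt\lesssim1/H_i$, however long $I_i$ is. For the first term of $\Xi$ this follows from (31). For the second it holds because $\alpha$ is monotone and at most $1$. For the third, we have $\int k_t(x)\,dt/(t^2w(t))\lesssim|x|^{-2}\le|y|^{-2}$, so it suffices to prove

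$$
\int_{\partial\Omega\cap B_{2r_+}}\frac{|y\cdot n|}{|y|^2}\le4\pi|Y|. \tag{34}
$$

The integrand is the Jacobian of the map $x\mapsto(y/|y|,z)$ from $\partial\Omega\cap B_{2r_+}$ to $S^1\times Y$. Each fiber of this map lies on a straight line, and a line crosses the boundary of a convex set transversally at most twice. The area formula [6] gives (34), and the claim follows.

Summing over $i$ gives $\int\Xi\,dt\lesssim1/H(b)$. By (22), (29), (33) and Cauchy–Schwarz,

$$
\Big(\int_{2b}^{\Lambda/2}|m'|\,dt\Big)^2\lesssim\frac{b^2}{V(b)}\,\mathcal E(f).
$$

It remains to bound $m$ at one point. By (30), Jensen's inequality and (20),

$$
\frac{V(b)}b\int_{2b}^{4b}m^2\,dt\lesssim\int_{2b}^{4b}\frac{dt}w\int_\Omega f^2k_t\lesssim\int_{\Omega_{8b}}f^2\lesssim b^2\mathcal E(f).
$$

So $m(t)^2\lesssim b^2\mathcal E(f)/V(b)$ for some $t\in[2b,4b]$, and (28) follows. ∎

### 3.4 Proof of Proposition 5

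Let $\Lambda/2\le s\le t\le\Lambda-w_*/2$. Then $w(s)\asymp w_*$. Also $(s/t)Q_t\subset Q_s$, so that $|Q_t|\lesssim|Q_s|$. By (22) and (27),

$$
|Q_t|\Big(\int_{\Lambda/2}^t|m'|\Big)^2\lesssim\mathcal E(f)\int_{\Lambda/2}^t\frac{w_*^3\,ds}{(\Lambda-s)^2}\lesssim w_*^2\,\mathcal E(f).
$$

A jump of $m$ in this range contributes at most the same order. With (23) we obtain

$$
\int_{Q_t}\big(f-m(\Lambda/2)\big)^2\lesssim w_*^2\,\mathcal E(f)\qquad(\Lambda/2\le t\le\Lambda-w_*/2). \tag{35}
$$

Let $x\in\Omega$ satisfy $x\cdot q\ge0$ and $8b\le r=|x|\le\Lambda$. The interval $[r-\frac34w(r),\,r-\frac12w(r)]$ is contained in $I$. By (21), $x\in Q_t$ for every $t$ in it. Also $\int_I|Q_t|\,dt/w\lesssim|\Omega|$, by (22) and $Z\asymp|Q_t|$. Therefore (23), (28) and (35) give

$$
\int_{\{x\in\Omega:\ x\cdot q\ge0,\ 8b\le|x|\le\Lambda\}}f^2\lesssim\int_I\frac{dt}w\int_{Q_t}f^2\lesssim(T+\Lambda w_*)\,\mathcal E(f)\lesssim T\,\mathcal E(f),
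$$

where the last step uses (29).

In each of the $2^d$ closed orthants, take $q$ to be a point of $\overline\Omega$ farthest from the origin. The regions above, for those $q$ with $|q|\ge8b$, cover $\Omega\setminus B_{8b}$. The rest of $\Omega$ is controlled by (20). ∎

### 3.5 MFPT with a uniform initial distribution, and the spectrum

Let $G$ be the Green operator on $L^2(\Omega)$, defined by $\mathcal E(Gv,g)=\int vg$ for $g\in H_K$. The reduced Green operator is $G_0=PG$. For $f=(G-G_0)v$, Proposition 5 gives

$$
\mathcal E(f)=\int_\Omega vf\lesssim\|v\|_2\,(T\mathcal E(f))^{1/2}.
$$

Hence, as self-adjoint operators,

$$
0\le G-G_0\le CT. \tag{36}
$$

Taking $v=1$, we see that $f=u-u_0$ satisfies

$$
0\le\int_\Omega f=\mathcal E(f)\lesssim T|\Omega|. \tag{37}
$$

By (17) and (19), we have $c_0=\mathcal R|\Omega|+O(b^2)$ and

$$
\int_\Omega u_0=|\Omega|^2\Big(\mathcal R+\int_b^L\rho\Big)+O(b^2|\Omega|).
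$$

Since $b^2\le T$, this proves (7).

The eigenvalue bound in (9) follows from (36) and the min–max principle. For the survival probability at time $t$, put $X=G(G+Dt)^{-1}$ and $X_0=G_0(G_0+Dt)^{-1}$. The resolvent identity gives $\|X-X_0\|\lesssim T/(Dt)$. Choose $\Psi\in C_c^\infty(\mathbb R)$ with $\Psi(s)=e^{1-1/s}$ on $(0,1]$. Then $S(t)=\langle\Psi(X)1\rangle_\Omega$ and $S_0(t)=\langle\Psi(X_0)1\rangle_\Omega$. Fourier inversion and the bound $\|e^{i\xi X}-e^{i\xi X_0}\|\le|\xi|\,\|X-X_0\|$ complete the proof of (9).

Corollary 3 follows from (16) and (18):

$$
\frac{b^2}{V(b)}\ln M\le\int_{2a}^{2Ma}\frac{r\,dr}{V(r)}\lesssim\int_a^L\rho\le\frac{D\tau}{|\Omega|}.
$$

### 3.6 MFPT for a given initial position

To prove (8), it suffices to show that $f=u-u_0$ satisfies $|f(x)|\lesssim T$.

Suppose first that $b\le|x|\le8b$. On $\Omega\cap B(x,b/4)$ we have

$$
|u-c_0|\le|f|+c_0\psi+J_b\le|f|+CT
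$$

by (15) and (19). The average of $|f|$ on this set is $\lesssim T$ by (20) and (37). Applying (14) to $\pm(u-c_0)$ gives $|f(x)|\lesssim T$.

In $\Omega_b\setminus K$ we have $-\Delta f=1$, with $f=0$ on $K$ and no flux through the rest of $\partial\Omega$. The maximum principle gives $-CT\le f\le CT+u_b$, where $u_b/D$ is the mean time to reach $\partial B_b$ when there is no target. Extended by zero, $u_b$ satisfies the hypothesis of (14) with $F=1$. Its average over $\Omega_b$ is $\lesssim b^2$ by (13). Hence $u_b\lesssim b^2\le T$.

Now let $r=|x|\ge8b$. Take $q$ to be a farthest point of $\overline\Omega\cap\{\xi:\xi\cdot x\ge0\}$, and put $t=r-w(r)/2\in I$. The set $\Omega\cap B(x,w(r)/2)$ lies in $Q_t$ and has comparable volume. By (15) and (29), the oscillation of $u_0$ on it is $\lesssim T$, and $w(r)^2\lesssim T$. Applying (14) to $\pm(u-u_0(x))$ gives

$$
|f(x)|\lesssim T+\langle f^2\rangle_{Q_t}^{1/2}. \tag{38}
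$$

There are three cases, with $\varepsilon_0=\varepsilon_0(d)>0$ fixed in the appendix.

- If $t\le\Lambda/2$, the last term in (38) is $\lesssim T$ by (23), (28) and (37).
- If $t>\Lambda/2$ and $w_*\ge\varepsilon_0\Lambda$, then $|Q_t|\gtrsim V(\Lambda)$. The same bound follows from (28), (29), (35) and (37).
- Otherwise the particle starts in the far half of a thin end of the domain. This case is treated in the appendix.

This completes the proof of Theorem 2. ∎

## 4 Mean time to escape through a circular window

### 4.1 Resistance of the window and proof of Theorem 1

Choose coordinates $x=(x',x_3)$ such that $B(\ell e_3,\ell)\subset\Omega\subset\{x_3>0\}$. Near the origin, $\partial\Omega$ is the graph of a convex function $\beta$ with $0\le\beta(x')\le|x'|^2/\ell$. Convexity then gives $|\nabla\beta(x')|\le4|x'|/\ell$ for $|x'|\le\ell/4$. Let $b=c_1\ell$, where $c_1$ is a small absolute constant. Then $b\le L/2$ and $b^2/V(b)\lesssim1/\ell$. Assume first that $a\le b/4$.

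We flatten the boundary without changing distances to the origin, by the map

$$
\Phi(x)=|x|\,\frac{x-\beta(x')e_3}{|x-\beta(x')e_3|}.
$$

Its differential is $\mathrm{Id}+O(|x|/\ell)$, so for small $c_1$ it is bi-Lipschitz on $B_b$. It maps each sphere about the origin injectively into itself, and hence onto itself. It sends $\Omega_b$ to the upper half-ball $B_b^+$ and the window to the flat disk of radius $a$.

In the new coordinates the energy is $\int\mathsf M\nabla g\cdot\nabla g$, with a symmetric matrix $\mathsf M=\mathrm{Id}+O(r/\ell)$. Write $e_r=x/|x|$. Evaluating the energy on radial functions shows that, for almost every $r<b$,

$$
\int_{\partial B_r\cap\{x_3>0\}}\mathsf Me_r\cdot e_r=A(r),\qquad\text{so that}\qquad A(r)=2\pi r^2\big(1+O(r/\ell)\big). \tag{39}
$$

The classical half-space potential of the disk, with unit flux, is

$$
v=\frac1{2\pi a}\arctan\frac\mu a,\qquad\text{where}\quad\frac{|x'|^2}{\mu^2+a^2}+\frac{x_3^2}{\mu^2}=1.
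$$

It vanishes on the disk and tends to $1/(4a)$ at infinity. It satisfies $\int_{\{v<c\}}|\nabla v|^2=c$ for $0<c\le1/(4a)$, and $\nabla v=e_r/(2\pi r^2)+O(a^2/r^4)$ for $r\ge2a$.

Consider $\delta=\int_{B_b^+}(\mathrm{Id}-\mathsf M)\nabla v\cdot\nabla v$. The region $r<2a$ contributes $O(1/\ell)$, and so does the remainder in $\nabla v$. By (39),

$$
\delta=\int_a^b\frac{2\pi r^2-A(r)}{(2\pi r^2)^2}\,dr+O(1/\ell)=\int_a^b\Big(\frac1{A(r)}-\frac1{2\pi r^2}\Big)dr+O(1/\ell).
$$

Since $\nabla v$ carries unit flux, $\int_{B_b^+}\nabla v\cdot\nabla(\varphi\circ\Phi^{-1})=1$. Cauchy–Schwarz and the expansion $\mathsf M^{-1}=2\,\mathrm{Id}-\mathsf M+O(r^2/\ell^2)$ give

$$
\mathcal R\le\int_{B_b^+}\mathsf M^{-1}\nabla v\cdot\nabla v\le\frac1{4a}+\delta+O(1/\ell).
$$

For the opposite bound, let $c$ be the minimum of $v$ on the hemisphere of radius $b$. Then $c=1/(4a)+O(1/\ell)$, and the set $\{v<c\}$ lies between $B_{b/2}^+$ and $B_b^+$. The function $\min(v,c)$ therefore has energy $E=c-\delta+O(1/\ell)$. After division by $c$ it competes with $\varphi\circ\Phi^{-1}$, so $\mathcal R\ge c^2/E\ge2c-E$. We conclude that

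$$
\mathcal R=\frac1{4a}+\int_a^b\Big(\frac1{A(r)}-\frac1{2\pi r^2}\Big)dr+O(1/\ell). \tag{40}
$$

For $r<b$ there is only one section, and $\rho=(1-V/|\Omega|)^2/A=1/A+O(r/\ell^3)$. Inserting (40) in (7) gives (4).

Finally, let $b/4<a\le\ell$. Then $1/a\lesssim1/\ell$, and $\int_{b/4}^a\rho\lesssim1/\ell$ by (16). The upper bound in (4) follows by comparison with the smaller window of radius $b/4$. The lower bound follows from (18). ∎

### 4.2 Asymptotic expressions for smooth, flat and elongated domains

**A fixed smooth convex domain.** Here $A(r)=2\pi r^2(1-\kappa r/2+O(r^2))$. The integrand in (4) is $\kappa/(4\pi r)+O(1)$ for small $r$, and we recover (1).

In the next three examples all implied constants are absolute. The ranges of $r$ that we do not compute contribute $O(1/\ell)$ to the integral, by (15) and (16).

**A flat cylinder.** Let the window be at the center of the base, with $2a\le h\le R$, and take $\ell=h/2$. Then $A(r)=2\pi r^2$ for $r\le h$. For $h\le r\le R$ we have $A(r)=2\pi hr$, and throughout $V(r)/|\Omega|\le r^2/R^2$. Hence

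$$
\tau=\frac{|\Omega|}{4aD}+\frac{R^2}{2D}\Big(\ln\frac Rh+O(1)\Big). \tag{41}
$$

This has the dependence on $R$ found in (2). It holds up to $h=R$, a range that [18] supported by simulations.

**A tube.** Let the window lie on the side of a circular cylinder of radius $\ell\ge a$, at distances $L_1,L_2\ge\ell$ from its two ends. For $r\le\ell$ the smooth computation applies with $\kappa=1/(2\ell)$. For $4\ell\le r\le L_i$, the section on side $i$ has area $\pi\ell^2(1+O(\ell^2/r^2))$, and the volume behind it is $\pi\ell^2(L_i-r+O(\ell^2/r))$. Therefore

$$
\tau=\frac{|\Omega|}D\Big[\frac1{4a}+\frac1{8\pi\ell}\ln\frac\ell a+O\Big(\frac1\ell\Big)\Big]+\frac{L_1^3+L_2^3}{3D(L_1+L_2)}. \tag{42}
$$

The two ends contribute separately, which is why (3) is a sum over connected components.

**A prolate spheroid.** Let the window be at a pole. Let $p$ be the long semi-axis and $\ell\ge a$ the radius of curvature at the pole. The section of radius $r$ is a cap of area $2\pi r(r-\zeta)$, where $\zeta\ge0$ solves $r^2=2\ell\zeta+(1-\ell/p)\zeta^2$. For $r\le\ell$ we obtain the curvature term with $\kappa=1/\ell$. For $\ell\le r\le p$ we obtain $\rho(r)=(2\pi\ell r)^{-1}(1+O(\ell/r+r/p))$. Thus

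$$
\tau=\frac{|\Omega|}D\Big[\frac1{4a}+\frac1{4\pi\ell}\ln\frac\ell a+\frac1{2\pi\ell}\ln\frac p\ell+O\Big(\frac1\ell\Big)\Big]. \tag{43}
$$

So a needle-shaped domain produces the same kind of logarithm as a flat one.

### 4.3 Range of validity of the classical formula

**Corollary 7.** *Consider any sequence of convex domains and windows as in Theorem 1, with $a/\ell\to0$. Then $\tau\sim|\Omega|/(4aD)$ if and only if*

$$
a\int_\ell^L\frac{r\,dr}{V(r)}\longrightarrow0. \tag{44}
$$

*Proof.* On $(a,\ell)$ the integrand in (4) is $O(1/(\ell r))$, by (16) and (39). Hence

$$
\frac{4aD\tau}{|\Omega|}=1+4a\int_\ell^L\rho+o(1).
$$

Since $L\ge2\ell$, (10) and (16) show that $\rho$ and $r/V(r)$ have comparable integrals over $(\ell/2,L)$. Their integrals over $(\ell/2,\ell)$ are $O(1/\ell)$. ∎

For the flat cylinder with $a/h\to0$, condition (44) reads $(a/h)\ln(R/h)\to0$. For the tube it reads $a(L_1+L_2)/\ell^2\to0$.

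## 5 Discussion and conclusion

In a convex domain, the NET is determined up to a uniform additive error by two pieces of information: the resistance near the target, and the areas of the spherical sections together with the volumes behind them. Curvature, flatness and elongation all act in the same way, by making these sections smaller than hemispheres. Corollary 7 explains the observation of [18] that the classical formula survives in very oblate domains. Flattening costs only the logarithm of the aspect ratio, whereas elongating a tube costs the ratio itself.

The main use of convexity is in (34). Over a range of scales in which the domain looks two-dimensional, the error is controlled by the number of times that a line parallel to this plane can cross the boundary. This number is at most two, however many scales are involved.

We have not identified the remainder $\theta/\ell$ in (4), and we have not computed the constant $C$. For a given geometry, calculations such as [5, 16, 18] resolve terms of this order and are more precise. The proofs also do not cover nonconvex compartments, such as dendritic spines, or a second absorbing boundary far from the target, such as the open rim of the synaptic cleft.

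## Appendix: Particles starting in a thin end

We complete section 3.6 in the case $t>\Lambda/2$ and $w_*<\varepsilon_0\Lambda$, with $f=u-u_0$.

For small $\varepsilon_0$, all points $\xi\in\Omega$ with $|\xi|\ge\Lambda/4$ and $\xi\cdot e\ge0$ make a small angle with $e$. The initial point $x$ is one of them. They therefore satisfy $\xi\cdot x>0$, and so $|\xi|\le\Lambda$ by the choice of $q$. For $w_*/2\le s\le3\Lambda/4$, define

$$
U_s=\{\xi\in\Omega:\ \xi\cdot e>0,\ |\xi|>\Lambda-s\},\qquad\gamma(s)=\langle|\nabla f|^2\rangle_{U_s}.
$$

By (21), $\Omega\cap B(q,s)\subset U_s\subset\Omega\cap B(q,s+2w_*)$. Hence comparable values of $s$ give comparable volumes $|U_s|$. For $s\le\Lambda/2$, the set $U_s$ is covered by $\lesssim s/w_*$ cells $Q_{t'}$ with $\Lambda-s\le t'\le\Lambda-w_*/2$. Each has volume $\lesssim|Q_{\Lambda-s}|$, as in section 3.4. Thus

$$
|U_s|\lesssim\frac s{w_*}\,|Q_{\Lambda-s}|. \tag{45}
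$$

We now derive an energy decay estimate, in the manner of the usual Caccioppoli iteration [8]. Let $C_0w_*\le s\le\Lambda/8$, where $C_0\ge100$ will be chosen below. Among the cells with $\Lambda-t'\in[5s/4,7s/4]$ there are $\gtrsim s/w_*$ disjoint ones, all contained in $U_{2s}$. One of them satisfies

$$
\int_{Q_{t'}}|\nabla f|^2\lesssim\frac{w_*}s\,|U_s|\,\gamma(2s).
$$

Let $\eta=\min\{1,(|\xi|-t')/w_*\}$ on $U_{\Lambda-t'}$ and $\eta=0$ elsewhere. Then $\eta=1$ on $U_s$, and $\nabla\eta$ vanishes outside $Q_{t'}$. For $g=\eta\,(f-\langle f\rangle_{Q_{t'}})$, inequality (12) gives

$$
\mathcal E(g)\lesssim|U_s|\gamma(2s),\qquad|U_s|\gamma(s)\le\mathcal E(f,g)+C\frac{w_*}s|U_s|\gamma(2s).
$$

By (5), $\mathcal E(f,g)=\int_\Omega\tilde g$, where $\tilde g=g-Pg$. The function $Pg$ is obtained by averaging $\partial_rg$ over each section and integrating along rays. So $\tilde g$ vanishes outside $U_{2s}$. It is orthogonal to $W$, and its average $m(\Lambda/2)$ is zero. Applying (35) to $\tilde g$ on the cells that cover $U_{2s}$ gives $\int\tilde g^2\lesssim sw_*\mathcal E(g)$. Consequently

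$$
\gamma(s)\le C\sqrt{sw_*\gamma(2s)}+\frac C{C_0}\gamma(2s)\le C'sw_*+\frac14\gamma(2s),
$$

once $C_0=C_0(d)$ is large enough. We now fix $\varepsilon_0\le1/(16C_0)$.

For $\Lambda/8\le s\le3\Lambda/4$ we have $|U_s|\gtrsim V(\Lambda)$, so (29) and (37) give $\gamma(s)\lesssim T^2/(\Lambda w_*)$. Iterating the previous inequality and using $\Lambda w_*\lesssim T$, we obtain

$$
\gamma(s)\lesssim\frac{s\,T^2}{\Lambda^2w_*}\qquad(C_0w_*\le s\le3\Lambda/4).
$$

For $w_*/2\le s\le\Lambda/2$, the cell $Q_{\Lambda-s}$ lies in $U_{s+C_0w_*}$. By (45),

$$
w_*^2N(\Lambda-s)^2\lesssim w_*s\,\gamma(s+C_0w_*)\lesssim\frac{s^2T^2}{\Lambda^2}.
$$

Now (27) gives $|m'|\lesssim T/\Lambda$ on $[\Lambda/2,\Lambda-w_*/2]$, where $m$ has no jump. Since $|m(\Lambda/2)|\lesssim T$ by (28) and (37), inequality (23) yields $\langle f^2\rangle_{Q_t}\lesssim T^2$. By (38), $|f(x)|\lesssim T$. ∎

## References

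[1] L. Ahlfors, Untersuchungen zur Theorie der konformen Abbildung und der ganzen Funktionen, *Acta Soc. Sci. Fenn.* A 1 (1930), no. 9.

[2] L. Carillo, T. Lelièvre, T. Normand, G. Stoltz and U. Vaes, The narrow escape problem in arbitrary dimension, arXiv:2608.02212.

[3] J. Cheeger and T. H. Colding, Lower bounds on Ricci curvature and the almost rigidity of warped products, *Ann. of Math.* 144 (1996).

[4] X. Chen and A. Friedman, Asymptotic analysis for the narrow escape problem, *SIAM J. Math. Anal.* 43 (2011).

[5] A. F. Cheviakov, M. J. Ward and R. Straube, An asymptotic analysis of the mean first passage time for narrow escape problems. Part II: The sphere, *Multiscale Model. Simul.* 8 (2010).

[6] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[7] M. I. Freidlin and A. D. Wentzell, Diffusion processes on graphs and the averaging principle, *Ann. Probab.* 21 (1993).

[8] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, 1983.

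[9] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[10] D. S. Grebenkov and A. T. Skvortsov, Mean first-passage time to a small absorbing target in an elongated planar domain, *New J. Phys.* 22 (2020); arXiv:2010.03406.

[11] D. Holcman and Z. Schuss, The narrow escape problem, *SIAM Review* 56 (2014).

[12] D. Jerison, Locating the first nodal line in the Neumann problem, *Trans. Amer. Math. Soc.* 352 (2000).

[13] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*, Interscience, 1948.

[14] P. Li and S.-T. Yau, On the parabolic kernel of the Schrödinger operator, *Acta Math.* 156 (1986).

[15] C. St. J. A. Nash-Williams, Random walk and electric currents in networks, *Proc. Cambridge Philos. Soc.* 55 (1959).

[16] M. Nursultanov, J. C. Tzou and L. Tzou, On the mean first arrival time of Brownian particles on Riemannian manifolds, *J. Math. Pures Appl.* 150 (2021).

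[17] G. Pólya and G. Szegő, *Isoperimetric Inequalities in Mathematical Physics*, Princeton University Press, 1951.

[18] J. Reingruber and D. Holcman, The narrow escape problem in a flat cylindrical microdomain with application to diffusion in the synaptic cleft, *Multiscale Model. Simul.* 9 (2011); arXiv:1104.1090.

[19] L. Saloff-Coste, *Aspects of Sobolev-Type Inequalities*, Cambridge University Press, 2002.

[20] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[21] A. Singer, Z. Schuss and D. Holcman, Narrow escape and leakage of Brownian particles, *Phys. Rev. E* 78 (2008), 051111.

[22] S. E. Warschawski, On conformal mapping of infinite strips, *Trans. Amer. Math. Soc.* 51 (1942).

[23] R. Zwanzig, Diffusion past an entropy barrier, *J. Phys. Chem.* 96 (1992).
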